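# The Cost of Learning Power and Rates Jointly in Energy Harvesting Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy source charges $k$ nodes at one of $m$ power levels and learns, from decoding outcomes alone, which level is the most energy efficient. When the nodes transmit at one fixed rate, the leading term of the known regret bound shrinks like $k^{-1/2}$. We ask how much of this gain remains when the rate of each node must also be learned, from $d\ge2$ candidates. For unknown fading laws and harvesting curves and equal priorities, we show that the minimax regret over $n$ slots has order

$$\sqrt{nd}+\frac{\sqrt{nmd}}{(\ln ek)^{1/4}} .$$

We also determine the order for every priority vector. The upper and lower bounds differ by a factor that depends only on the dynamic ranges of the powers and rates.

**Index Terms.** Multi-Armed Bandits, Energy Harvesting, Energy Efficiency, Rate Adaptation, Minimax Regret

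## I. Introduction

In a wirelessly powered network, one source charges many energy harvesting (EH) nodes. Too little power causes outages and too much is wasted, so the power is chosen to maximize the energy efficiency (EE). A source without channel state information must find this power by trial. Every trial is answered by all the nodes, which suggests that a large network should learn faster than a small one.

Ghosh, Hanawal and Zlatanov [1] quantify this effect for a fixed transmission rate. For node priorities $\omega_j$, they give a problem independent regret bound of order $(nm\ln n\sum_j\omega_j^2)^{1/2}$. Their simulations also show that the EE depends strongly on the rate. Bandit methods have been applied to other EH problems in [2], [3], and to rate selection on a single link in [4].

Near and far nodes need different rates, so we let the source learn a rate for each node together with the common power. The value of a power is then an average of $k$ maxima. Averaging reduces the noise of the empirical maxima but not their bias, and it is unclear whether a large network still helps. We show that it does, but only logarithmically. With the priorities in decreasing order, the minimax regret has order

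$$\sqrt{nd\,(1+m\Lambda)},\qquad \Lambda=\sum_{j=1}^k\frac{\omega_j}{\sqrt{\ln(ej)}} .$$

Our problem is a combinatorial semi-bandit. For equal priorities, the best earlier worst-case guarantee we know is $O(\sqrt{nmd})$, which follows from [5] and does not improve with $k$. The works [6], [7] exploit independent outcomes to sharpen the gap dependent coefficient of $\ln n$. We are not aware of an earlier determination of the minimax regret for one shared action combined with many private ones.

We use several known ideas. An optimal value can be easier to estimate than an optimal policy, as [8] shows for linear contextual bandits. Logarithmic gains from polynomial approximation, with matching pairs of priors, go back to [9], [10]. Lemma 1 below is a polynomial form of the recursion of Høyer, Mosca and de Wolf [11], and approximations of OR with small coefficients are studied in [12]. Lemma 3 combines symmetrization [13] with duality and complex analysis in the spirit of [14]. Regret minimization adds two tasks: estimating a power's value while mostly using good rates, and settling on one power even when many are equally good.

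## II. System Model

A source serves $k$ nodes on separate channels. It has powers $0<p_1<\dots<p_m$ and rates $0<r_1<\dots<r_d$, where $d\ge2$. We count a charging period and the transmission it powers as one slot.

In slot $t$, the source selects a power $p_{I_t}$ and assigns a rate $r_{a_j(t)}$ to each node $j$. The node harvests $E_j(t)=\Phi_j(p_{I_t}|G_j(t)|^2)$ and spends all of it. The source observes

$$O_j(t)=\mathbb 1\Big\{\log_2\Big(1+\frac{E_j(t)|H_j(t)|^2}{\sigma^2}\Big)>r_{a_j(t)}\Big\}.$$

The gains $G_j(t)$ and $H_j(t)$ are independent across links and slots, and their laws do not change with time. These laws and the nondecreasing harvesting curves $\Phi_j\ge0$ are unknown. Rayleigh fading with the clipped linear harvester of [1] is a special case.

The priorities are known and satisfy $\omega_1\ge\dots\ge\omega_k\ge0$ and $\sum_j\omega_j=1$.

## III. Problem Formulation

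We define the regret, construct the algorithm, and then state the two bounds.

### A. Problem Setting

The reward of node $j$ is $Y_j(t)=r_{a_j(t)}O_j(t)/p_{I_t}$. As in [1], the EE over a known horizon of $n$ slots is

$$EE(n)=\frac1n\sum_{t=1}^n\sum_{j=1}^k\omega_jY_j(t).$$

A policy chooses the power and rates from past observations, possibly at random.

### B. Notation

Let $\mu_{ija}$ be the mean reward of node $j$ at power $i$ and rate $a$. Put

$$\mu^*_{ij}=\max_a\mu_{ija},\quad V_i=\sum_j\omega_j\mu^*_{ij},\quad V^*=\max_iV_i,\quad \Delta_i=V^*-V_i .$$

If power $i$ is used in $T_i$ slots, the regret $\mathcal R_n=nV^*-n\mathbb E[EE(n)]$ equals

$$\mathcal R_n=\mathbb E\sum_i\Delta_iT_i+\mathbb E\sum_{t,j}\omega_j\big(\mu^*_{I_tj}-\mu_{I_tja_j(t)}\big).\tag{1}$$

We call these terms the *power regret* and the *rate regret*. Since the priorities are ordered,

$$\frac1{\sqrt{\ln(ek)}}\le\Lambda\le1,\qquad \omega_j\le\frac{\Lambda\sqrt{\ln(ej)}}{j}.\tag{2}$$

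The letters $C,c$ denote positive absolute constants that may change between occurrences. For a polynomial $Q$, let $\|Q\|$ be the sum of the absolute values of its coefficients. Its *size* is $\max\{\deg Q,\ln\|Q\|\}$, where $\deg$ is the total degree.

### C. The Proposed Algorithm

Here and in Appendix A we choose units with $r_d/p_1=1$, so rewards lie in $[0,1]$.

A polynomial in the head probabilities of some coins can be estimated without bias by tossing the coins of one random monomial. Its size controls both the number of tosses and the variance. We use the following polynomial to compare a maximum with a threshold.

**Lemma 1.** *For every integer $g\ge1$ and $0<\gamma\le1/4$, there is a polynomial $Q:[0,1]^g\to[0,1]$ of size $O(\sqrt g/\gamma)$ such that $Q(\psi)\le1/4$ if $\max_v\psi_v\le\frac12-\gamma$, and $Q(\psi)\ge3/4$ if $\max_v\psi_v\ge\frac12+\gamma$.*

*Proof:* See Appendix A.

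This lets a node exchange bias for variance without increasing the order of its rate regret.

**Lemma 2.** *There are absolute integers $C_0,C_1\ge1$ with the following property. Fix a power and a node, with means $\mu_a$ and maximum $\mu^*$. For every integer $N$ and real $1\le L\le N$, there is a routine that lasts $C_1dN$ slots and returns $\hat\mu$ with*

$$|\mathbb E\hat\mu-\mu^*|\le\frac{C}{\sqrt{NL}},\qquad \operatorname{Var}\hat\mu\le\frac{e^{C_0L}}N,\qquad \mathbb E\sum_t(\mu^*-\mu_{a(t)})\le Cd\sqrt N .$$

*Proof:* See Appendix A.

Let $N_s=4^s\lceil\ln(ek)\rceil$ for $s\ge0$, and let $L_j=\max\{1,\ln j/(2C_0)\}$. At power $i$, let all nodes run the routine simultaneously and independently, node $j$ with parameters $(N_s,L_j)$. The bias of $\sum_j\omega_j\hat\mu_j$ as an estimate of $V_i$ is at most $C\Lambda/\sqrt{N_s}$. By (2), its variance is at most

$$\frac C{N_s}\sum_j\omega_j^2\sqrt j\le \frac{C\Lambda^2}{N_s}.$$

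*Test $(i,s)$* performs this experiment three times and returns the median $\hat V_{i,s}$. It lasts $3C_1dN_s$ slots and has rate regret $O(d\sqrt{N_s})$. The median deviates only if two experiments do. Chebyshev's inequality therefore gives an absolute $C_2$ such that, for all $z>0$,

$$\mathbb P\{|\hat V_{i,s}-V_i|>z\}\le(\epsilon_s/z)^4,\qquad \epsilon_s=C_2\Lambda/\sqrt{N_s}.\tag{3}$$

Let $S$ be the least $s\ge0$ with $N_s\ge n\Lambda/(md)$, and put $\epsilon=\epsilon_S$. Define the index

$$U_{i,s}=\hat V_{i,s}+b_s,\qquad b_s=\begin{cases}\epsilon\,4^{S-s},&s<S,\\-\epsilon\,2^{(S-s)/2},&s\ge S.\end{cases}$$

> **Algorithm PR-EH**
>
> 1. For every power $i$, run test $(i,0)$ and set $l_i=0$.
> 2. Select a power $i$ that maximizes $U_{i,l_i}$.
> 3. Increase $l_i$ by one, run test $(i,l_i)$, and return to step 2.
>
> Stop after $n$ slots, interrupting a test if necessary.

The index is optimistic below level $S$ and pessimistic from that level on. The switch makes the source settle on one power. Without it, the nodes could pay to learn accurate rates at all $m$ powers.

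### D. Regret Analysis

**Theorem 1.** *For every network and every $n$, PR-EH satisfies*

$$\mathcal R_n\le C\,\frac{r_d}{p_1}\Big(\sqrt{nd(1+m\Lambda)}+md\ln(ek)\Big).$$

*Proof:* See Appendix A.

**Theorem 2.** *For any sets of powers and rates with $d\ge2$, there is $n_0\ge md$, depending only on these sets, with the following property. For all $k$, all priorities and all $n\ge n_0\ln^3(ek)$, every policy has, on some network,*

$$\mathcal R_n\ge c\,\frac{r_1}{p_m}\sqrt{nd(1+m\Lambda)} .$$

*Proof:* See Appendix B.

For these horizons, (2) gives $md\ln(ek)\le\sqrt{nmd\Lambda}$. The bounds therefore match within a factor $Cr_dp_m/(r_1p_1)$. For equal priorities, $\Lambda=\Theta(1/\sqrt{\ln(ek)})$, which gives the formula in the abstract.

Theorem 1 covers Rayleigh fading. Theorem 2 concerns the full class of Section II and makes no claim about a source that knows the fading is Rayleigh.

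## IV. Numerical Results

The table evaluates the two network-size factors for equal priorities. These are values of the formulas, not simulations, and we have not optimized the large constants in PR-EH.

| Nodes $k$ | 4 | 12 | $10^3$ | $10^6$ |
|---|---|---|---|---|
| Fixed rate: $k^{-1/2}$ | 0.50 | 0.29 | 0.032 | 0.001 |
| Learned rates: $(\ln ek)^{-1/4}$ | 0.80 | 0.73 | 0.60 | 0.51 |

With a fixed rate, $m$ nodes cancel the factor $\sqrt m$ in the bound of [1]. With even two rates, cancelling it requires $\ln k$ of order $m^2$.

## V. Conclusion

We determined the minimax regret of learning a common charging power together with individual transmission rates. The priorities enter through the single number $\Lambda$. A large network still makes the search for the best power cheaper, but for equal priorities the saving is only the fourth root of the logarithm of its size.

## Appendix A

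Auxiliary symbols are local to each proof.

### Proof of Lemma 1

Consider the function equal to $1/8$ on $[0,\frac12-\gamma]$, equal to $7/8$ on $[\frac12+\gamma,1]$, and linear in between. Jackson's theorem approximates it within $1/8$ by a polynomial of degree $O(1/\gamma)$.

Compose this polynomial with the majority polynomial of $O(s+1)$ tosses. We obtain $u_s:[0,1]\to[0,1]$ of degree $O((s+1)/\gamma)$, which is within $8^{-s}/24$ of $0$ on the first interval and of $1$ on the second. Expanding in shifted Chebyshev polynomials shows that its size has the same order as its degree.

Set $\alpha_0=1$ and

$$w_s=\frac1g\sum_{v=1}^g\prod_{l=0}^su_l(\psi_v),\qquad \beta_s=\alpha_sw_s,\qquad \alpha_{s+1}=4\alpha_s(1-\beta_s).$$

Since $w_{s+1}\le w_s$, induction gives $0\le\alpha_s\le4^s$ and $0\le\beta_{s+1}\le4\beta_s(1-\beta_s)\le1$. Let $D$ be the least integer with $4^D\ge2g$, and put

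$$Q=1-\prod_{s=0}^D(1-\beta_s)^3 .$$

If $\max_v\psi_v\le\frac12-\gamma$, then $\beta_s\le2^{-s}/24$, so $Q\le3\sum_s\beta_s\le1/4$.

If $\max_v\psi_v\ge\frac12+\gamma$, then $w_D\ge1/(2g)$. Either $\sum_{s<D}\beta_s\ge1/2$, or $\alpha_D\ge4^D/2$ and hence $\beta_D\ge1/2$. In both cases $Q\ge1-e^{-3/2}>3/4$.

Finally, size is subadditive under multiplication, so

$$\operatorname{size}(\alpha_{s+1})\le2\operatorname{size}(\alpha_s)+O((s+1)^2/\gamma).$$

Thus $\alpha_s$ and $\beta_s$ have size $O(2^s/\gamma)$, and $Q$ has size $O(2^D/\gamma)$. ∎

### Proof of Lemma 2

The MOSS policy [15] has regret at most $49\sqrt{d'T}$ over $T$ slots on $d'$ arms with rewards in $[0,1]$. Its average reward $\bar Y$ therefore satisfies

$$\mathbb E|\bar Y-\text{largest mean}|\le50\sqrt{d'/T}.\tag{4}$$

*Step 1: pilot.* Run MOSS five times for $dN$ slots each. Let $\tilde\mu$ be the median of the five average rewards. Let $y$ be the rate used in a uniformly random slot of the first run. By (4), $\mathbb P\{|\tilde\mu-\mu^*|>z/\sqrt N\}\le10(50/z)^3$. Hence

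$$\mathbb E(\tilde\mu-\mu^*)^2\le C/N,\qquad \mathbb E(\mu^*-\mu_y)\le49/\sqrt N.\tag{5}$$

Put $R=\sqrt{L/N}\le1$ and $\mathcal I=[\tilde\mu-R,\tilde\mu+R]$. Steps 2 and 3 are conditional on the pilot.

*Step 2: coins.* For $x\in\mathcal I$ and $\ell\ge2$, we construct coins that are tossed by transmitting. We also construct a polynomial $Q_{x,\ell}$ in their head probabilities, of size $O(\ell)$ and with value in $[0,1]$, such that

$$Q_{x,\ell}\le\tfrac14\ \text{ if }\mu^*\le x-R/\ell,\qquad Q_{x,\ell}\ge\tfrac34\ \text{ if }\mu^*\ge x+R/\ell.\tag{6}$$

Suppose first that $d>\ell^2$. Split the rates evenly into $\lceil\ell^2\rceil$ groups and add $y$ to each. Each group then has at most $3d/\ell^2$ rates. To toss a group's coin, run MOSS on it for $\lceil Cd/R^2\rceil$ slots and report heads if $\bar Y>x$. For large $C$, the bound (4) is at most $R/(4\ell)$. Markov's inequality and Lemma 1 with $\gamma=1/4$ give (6).

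Suppose next that $d\le\ell^2$. Use one coin for each rate $a$, and put $b=\lceil\sqrt d/R\rceil$. Transmit repeatedly at rate $a$. After each reward $Y$, move a walk $X$, started at $0$, up by one with probability $\frac12+\frac{Y-x}4$ and down by one otherwise. Its drift is $\delta=(\mu_a-x)/2$. Stop at the time $\tau$ when it reaches $\pm b$ or has made $b^2$ steps. Report heads with probability $\frac12+X_\tau/(2b)$. By Wald's identity, the head probability is

$$\psi_a=\tfrac12+\delta\,\mathbb E\tau/(2b).$$

Let $t_0=\min\{b^2/8,\,b/(2|\delta|)\}$. By Kolmogorov's inequality, with probability at least $1/2$ we have $|X_t-t\delta|<b/2$ for all $t\le t_0$. Hence $\mathbb E\tau\ge t_0/2$. So $\psi_a-\frac12$ has the sign of $\delta$ and modulus at least $\min\{|\delta|b/32,1/8\}$. Lemma 1 with $g=d$ and $\gamma=\sqrt d/(64\ell)$ gives (6).

In both constructions a toss lasts $O(d/R^2)$ slots and has expected rate regret at most

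$$\frac{Cd}{R^2}\big(R+|\tilde\mu-\mu^*|+\mu^*-\mu_y\big).\tag{7}$$

For a group, this follows from the MOSS bound because the group contains $y$. For a walk, it follows from

$$(\mu^*-\mu_a)\mathbb E\tau=(\mu^*-x)\mathbb E\tau-2\mathbb EX_\tau\le|\mu^*-x|b^2+2b .$$

*Step 3: a search polynomial.* The following search is never executed. It serves only to define a polynomial.

Start from $\mathcal I$ and put $D=\lceil\log_{4/3}L\rceil$. At stage $u=0,\dots,D-1$, the interval is $[x-w_u,x+w_u]$ with $w_u=R(3/4)^u$. Toss $O(D-u)$ ideal coins with head probability $Q_{x,\ell_u}$, where $\ell_u=2(4/3)^u$. Delete the lowest quarter of the interval if the majority is heads, and the highest quarter otherwise.

Let $\mu^\circ$ be the point of $\mathcal I$ closest to $\mu^*$. If $\mu^\circ<x-w_u/2$, the same holds for $\mu^*$, and likewise on the other side. By (6), we can choose the numbers of tosses so that $\mu^\circ$ is deleted at stage $u$ with probability at most $2^{u-D}$. The expected distance of the final midpoint from $\mu^\circ$ is then at most

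$$w_D+\sum_{u<D}2w_u2^{u-D}\le5w_D\le5R/L.\tag{8}$$

Write the mean of the final midpoint as $\tilde\mu+R\Pi$. Then $\Pi$ is a known polynomial in the head probabilities of the coins of Step 2. It is a sum of $2^{O(D^2)}$ terms, one for each outcome of the ideal tosses. Each term is a number in $[-1,1]$ times factors $Q_{x,\ell_u}$ or $1-Q_{x,\ell_u}$, of total size

$$O\Big(\sum_{u<D}(D-u)\ell_u\Big)=O(L).$$

Since $D^2=O(L)$, the polynomial $\Pi$ has size $O(L)$.

*Step 4: the routine.* After the pilot, the node *probes* with probability $1/L$, unless $\Pi$ is the zero polynomial. It draws a monomial of $\Pi$ with probability proportional to the absolute value of its coefficient, and makes one independent toss for each factor. If all tosses are heads, it sets $Z$ to $\|\Pi\|$ times the sign of that coefficient. In every other case, $Z=0$. It uses rate $y$ in all remaining slots and returns

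$$\hat\mu=\tilde\mu+LRZ .$$

A probe makes $O(L)$ tosses, so it lasts $O(Ld/R^2)=O(dN)$ slots. This fixes $C_1$.

Given the pilot, $\hat\mu$ has mean $\tilde\mu+R\Pi$. Also $|\mu^\circ-\mu^*|\le(\tilde\mu-\mu^*)^2/R$. By (5) and (8), the bias is at most $5R/L+C/(NR)=O(1/\sqrt{NL})$.

The variance is at most $C/N+L^2R^2e^{O(L)}\le e^{C_0L}/N$ for a suitable $C_0$.

By (5) and (7), probing costs $O(L^{-1}\cdot L\cdot d/R)=O(d\sqrt N)$ in rate regret. The pilot and the slots at rate $y$ also cost $O(d\sqrt N)$. ∎

### Proof of Theorem 1

Generate all tests independently in advance. The definition of $S$ gives

$$n\epsilon\le C\sqrt{nmd\Lambda},\qquad md\sqrt{N_S}\le mdN_0+2\sqrt{nmd\Lambda},\qquad \epsilon N_S\le C\sqrt{N_S}.\tag{9}$$

*Power regret.* Let $i^*$ be optimal and put $Z=\sup_s(V^*-U_{i^*,s})^+$. Integrating (3) yields

$$\mathbb EZ\le\sum_{s<S}\frac{\epsilon_s^4}{3b_s^3}+\sum_{s\ge S}(2\epsilon_s+|b_s|)\le C\epsilon .$$

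Powers with $\Delta_i\le\max\{2Z,4\epsilon\}$ therefore contribute $O(n\epsilon)$ in total.

Fix $i$ with $\Delta_i>4\epsilon$. Let $s_i\le S$ be the least $s\ge0$ with $\epsilon4^{S-s}\le\Delta_i/4$. For $s\ge s_i$, we have $b_s\le\Delta_i/4$ and $\epsilon_s\le2^{s_i-s}\Delta_i/4$.

Test $(i,s+1)$ starts only if $U_{i,s}\ge V^*-Z$. When $\Delta_i>2Z$ and $s\ge s_i$, this requires $\hat V_{i,s}-V_i>\Delta_i/4$. By (3), that event has probability at most $16^{s_i-s}$. Consequently,

$$\mathbb E\big[T_i\mathbb 1\{\Delta_i>2Z\}\big]\le Cd\Big(N_{s_i}+\sum_{s\ge s_i}N_{s+1}16^{s_i-s}\Big)\le CdN_{s_i}.$$

Minimality of $s_i$ and $\Delta_i\le1$ give $\Delta_iN_{s_i}\le N_0+16\epsilon N_S$. The power regret is thus at most

$$C(n\epsilon+mdN_0+md\epsilon N_S).\tag{10}$$

*Rate regret.* Whether a test starts is determined by the other tests, and interrupting a test cannot increase its regret. So the rate regret is at most $Cd\,\mathbb E\sum\sqrt{N_s}$, where the sum runs over the tests $(i,s)$ that start.

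Let $\tau_i$ be the least $s\ge S$ such that $|\hat V_{i,l}-V_i|\le|b_l|/10$ for all $l\ge s$. By (3), $\mathbb P\{\tau_i>s\}\le C4^{S-s}$ for $s\ge S$. Hence $\mathbb E\sqrt{N_{\tau_i}}\le C\sqrt{N_S}$, and the tests with $s\le\tau_i$ contribute $O(md\sqrt{N_S})$.

For $s\ge\tau_i$,

$$U_{i,s+1}-U_{i,s}\ge|b_s|\big(0.9-1.1/\sqrt2\big)>0 .$$

If test $(i,\tau_i+1)$ starts, then $i$ has the largest index. That index increases from then on while the others stay fixed, so $i$ is selected until the end. Thus at most one power passes its level $\tau_i$. It starts a level $s\ge1$ only if $dN_{s-1}\le n$, so its tests contribute $O(d\sqrt{n/d})$.

The rate regret is therefore $O(md\sqrt{N_S}+\sqrt{nd})$. Combining this with (1), (9) and (10) proves the theorem. ∎

## Appendix B

We first study one node with an unknown vector $x\in[-\frac12,\frac12]^d$. A *$T$-slot strategy* chooses, adaptively and possibly at random, an index $a_t$ and a number $q_t\in(0,\frac12]$ in each of $T$ slots. It observes $O_t\sim\mathrm{Bernoulli}(q_t(1+x_{a_t}))$. The likelihood ratio with respect to $x=0$ is

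$$\prod_{t=1}^T(1+x_{a_t}W_t),\qquad W_t=\frac{O_t-q_t}{1-q_t}.\tag{11}$$

Here $|W_t|\le1$, and $W_t$ has conditional mean zero when $x=0$.

**Lemma 3.** *Let $d\ge2$, $L\ge1$, $T\ge4dL$ and $B=\sqrt{dL/T}$. There are priors $\nu_0,\nu_1$ on $[-B,B]^d$ such that*

$$\mathbb E_{\nu_1}\max_ax_a-\mathbb E_{\nu_0}\max_ax_a\ge cB/L,$$

*and every event observed by a $T$-slot strategy has probabilities under the two priors that differ by at most $e^{-L}$.*

### Proof of Lemma 3

Put $h=\kappa B/L$ and $M=Be^L$. Let $\mathcal G$ be the set of functions $g(x)=\mathbb E_x[\text{output}]$ of strategies with outputs in $[-1,1]$. This set is convex and symmetric, and its members are polynomials by (11).

**Claim.** For some absolute $\kappa\in(0,1)$, no $f\in\mathbb R+M\mathcal G$ satisfies $|f(x)-\max_ax_a|\le h/10$ throughout $[-B,B]^d$.

Given the claim, the Hahn–Banach theorem provides a signed measure $\nu$ of total variation one such that

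$$\int\big(\max_ax_a-f\big)\,d\nu\ge h/10\qquad\text{for all }f\in\mathbb R+M\mathcal G .$$

It follows that $\nu$ has total mass zero, that $\int\max_ax_a\,d\nu\ge h/10$, and that $|\int g\,d\nu|\le B/M=e^{-L}$ on $\mathcal G$. Taking $\nu_1=2\nu^+$, $\nu_0=2\nu^-$ and outputs $\pm1$ proves the lemma.

Suppose the claim is false. Then there are counterexamples $f=b+Mg$ along a sequence with $\kappa\to0$, in which $d,L,T$ may vary. All limits below refer to this sequence. Evaluating at $0$ gives $|b|\le2M$. Also $\ln(M/h)=O(L\ln(1/\kappa))$.

We use the two-constants theorem in the following form. Let $\varphi$ be analytic on the closed upper half-disc of radius $\varrho$. If $|\varphi|\le K$ on the diameter and $|\varphi|\le Ke^\lambda$ on the arc, with $\lambda\ge0$, then

$$|\varphi(\zeta)|\le Ke^{2\lambda|\zeta|/\varrho}.\tag{12}$$

Indeed, the harmonic measure of the arc is $\frac2\pi\arg\frac{\varrho+\zeta}{\varrho-\zeta}\le2|\zeta|/\varrho$.

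For complex $z$, write $\xi=z/d$ and define

$$A(z)=\sum_{D\subseteq\{1,\dots,d\}}\xi^{|D|}(1-\xi)^{d-|D|}f(h\mathbb 1_D).$$

Then $|A|\le2h$ on $[0,d]$, and $A(1)-A(0)\ge(1-\frac1e-\frac15)h>0.4h$. These facts rule out any bound of the form

$$\max_{|z|\le Z}|A(z)|\le he^{o(\sqrt Z)}\quad\text{with }Z\le d,\ Z\to\infty.\tag{13}$$

To see this, apply (12) to $A(\zeta^2)$ with $\varrho=\sqrt Z$. Under (13), eventually $|A|\le3h$ on $|z|\le100$. Schwarz's lemma then gives $|A(1)-A(0)|\le0.06h$.

After passing to a subsequence, one of two cases holds.

*Case 1: $d\ge L^2/\kappa$.* Take $Z=L^2/(16\kappa)$ and $|z|\le Z$, so that $|\xi|\le1/16$. With $\ell_a=\prod_{t:a_t=a}(1+hW_t)$, (11) gives

$$|A(z)|\le2M+M\,\mathbb E_{x=0}\prod_a|1+\xi(\ell_a-1)|.$$

Put $\delta=16|\xi|\le1$ and $\beta=(\delta+\operatorname{Re}\xi)/(1+2\delta)\in[0,\frac12]$. For $\ell=1+u>0$,

$$\begin{aligned}|1+\xi u|&\le1+u\operatorname{Re}\xi+2|\xi|\min\{|u|,u^2\}\\&\le1+u\operatorname{Re}\xi+\tfrac\delta2(u-\ln\ell)\\&\le(1-\beta)\ell^{-\delta}+\beta\ell^{1+\delta}.\end{aligned}$$

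The first line uses $|1+w|\le1+\operatorname{Re}w+\min\{2|w|,|w|^2/2\}$. The second uses $u-\ln(1+u)\ge\frac14\min\{|u|,u^2\}$. The third uses $\ell^{-\delta}\ge1-\delta\ln\ell$ and $\ell^{1+\delta}\ge1+(1+\delta)u$.

Multiplying over $a$ gives a convex combination of products $\prod_t(1+hW_t)^{\theta(a_t)}$, with each $\theta(a)\in\{-\delta,1+\delta\}$. By Taylor's theorem and $h\le1/2$, each factor has conditional mean at most $1+8\delta h^2$. Hence

$$|A(z)|\le3Me^{8\delta h^2T}\le3Me^{8\kappa L}.$$

Since $L\ln(1/\kappa)=o(\sqrt Z)$, this gives (13), a contradiction.

*Case 2: $d<L^2/\kappa$.* Fix $\rho\ge3$ and a complex vector $x$ with $\|x\|_\infty\le\rho h$. Put

$$y(\zeta)=\operatorname{Re}x+\zeta\operatorname{Im}x,\qquad \varphi(\zeta)=\frac{f(y(\zeta))}{\zeta+\mathrm i},\qquad \varrho=\frac L{2\rho\kappa\sqrt d}\to\infty .$$

For $|\zeta|\le\varrho$, eventually $\|y\|_\infty\le\rho h(1+|\zeta|)\le\sqrt{L/T}\le B$. For real $\zeta$, the approximation property of $f$ gives $|\varphi|\le2\rho h$. For complex $\zeta$, (11) and $|1+w|\le1+\operatorname{Re}w+|w|^2/2$ give $|f(y)|\le3Me^{L/2}$. Applying (12) at $\zeta=\mathrm i$, we obtain

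$$|f(x)|\le4\rho h\exp\big(O(\rho\kappa\ln(1/\kappa)\sqrt d)\big)=4\rho h\,e^{o(\sqrt d)}.\tag{14}$$

Suppose $d\to\infty$. For $|\xi|\le1$, let $X_a=3he^{\mathrm i\phi_a}$, where the angles are independent with density

$$\frac1{2\pi}\Big(1+2\operatorname{Re}\sum_{l\ge1}\xi3^{-l}e^{-\mathrm il\phi}\Big)\ge0 .$$

Then $\mathbb EX_a^l=\xi h^l$ for $l\ge1$. Comparing monomials gives $A(z)=\mathbb Ef(X)$. Thus (14) with $\rho=3$ gives (13) with $Z=d$, a contradiction.

Otherwise $d$ is bounded along a subsequence. Take $\rho=100$, and let $\mathbf e_a$ denote the $a$-th unit vector. By (14), eventually $|f(\zeta\mathbf e_1)|\le5\rho h$ on $|\zeta|\le\rho h$. Cauchy's estimates give

$$|f(h\mathbf e_1)+f(-h\mathbf e_1)-2f(0)|\le\frac{10\rho h}{\rho^2-1}<0.2h .$$

Since $d\ge2$, the approximation property makes the left side at least $0.6h$. This contradiction proves the claim. ∎

### Proof of Theorem 2

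*Step 1: admissible networks.* Put $c_0=r_1/(4p_m)$. We show that for every sufficiently small array $(x_{ia})$, some node has success probabilities

$$\frac{c_0p_i}{r_a}(1+x_{ia}),\tag{15}$$

and hence mean rewards $c_0(1+x_{ia})$.

Choose $\delta\in(0,1/r_d)$, put $v_a=1/r_a-\delta$ for $a\ge1$, and choose $v_0\in(1/r_1,2/r_1)$. By avoiding finitely many values at each choice, we can make all the numbers $p_iv_a$, $0\le a\le d$, distinct. Choose a nondecreasing step function $\Phi$ such that

$$\Phi(z)>0\iff z\ge1/v_0,\qquad \Phi(z)>\sigma^2(2^{r_a}-1)\iff z\ge1/v_a .$$

With probability $\alpha=\delta/(\delta+v_0)<1/2$, let $|H|^2$ be so large that every positive value of $\Phi$ supports every rate. Otherwise let $|H|^2=1$. If $F$ is the distribution function of $1/|G|^2$, the success probability is

$$\alpha F(p_iv_0)+(1-\alpha)F(p_iv_a).$$

Setting $F(v)=c_0v/(1-\alpha)$ at these points gives (15) with $x=0$. The prescribed values of $F$ are strictly increasing and lie in $(0,1)$, so they can be perturbed independently. This realizes (15) on a neighbourhood of $0$ that depends only on the powers and rates.

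We now put priors on the vectors $x_{ij}=(x_{ija})_a$ and bound the average regret. For large $n_0$, (2) ensures that all the priors below stay in this neighbourhood and that Lemma 3 applies.

*Step 2: the cost of one unknown rate.* This step follows [16]. Given $T$, put $\eta=0.01\sqrt{d/T}$. A *spike* is the vector $\eta\mathbf e_b$ with $b$ uniform.

Let $\mathbb Q_b$ be the law of the history of a $T$-slot strategy under $\eta\mathbf e_b$, and let $\mathbb Q_0$ be its law under $x=0$. From (11) and $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, we get $\sum_b\mathrm{KL}(\mathbb Q_0\|\mathbb Q_b)\le\eta^2T$. Pinsker's inequality gives

$$\frac1d\sum_b\mathrm{TV}(\mathbb Q_0,\mathbb Q_b)\le0.01.\tag{16}$$

For a spike of twice the height, the bound is $0.02$. By (16), for each $s\le T$, the probability that the strategy uses rate $b$ in its $s$-th slot is at most $1/d+0.01\le0.51$.

Take $T=n$ and give each node an independent spike, the same at every power. Then

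$$\mathcal R_n\ge0.49\,c_0\eta n\ge c\,c_0\sqrt{nd}.\tag{17}$$

*Step 3: ordinary and superior powers.* Now take $T=\lfloor n\Lambda/(2m)\rfloor$, with the corresponding $\eta$. A *row* is the collection $(x_{ij})_j$ for one power, and its value is $v=\sum_j\omega_j\max_ax_{ija}$. We construct an *ordinary* and a *superior* law for a row, with three properties.

- **(a)** Every superior value exceeds every ordinary value by at least $c\Lambda\sqrt{d/T}$.
- **(b)** Any event observed using the row in at most $T$ slots has probabilities under the two laws that differ by at most $0.05$.
- **(c)** Under the ordinary law, for each $j$ there is an event of probability at least $0.89$, conditional on which node $j$ has a spike independent of the other nodes.

Let $J$ be an absolute integer, fixed below.

If $\omega_1\ge\Lambda/(2J)$, give all nodes independent spikes, and double the spike of node 1 in the superior law. The values differ by $\omega_1\eta$, which gives (a). Step 2 gives (b), and (c) is immediate.

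Otherwise,

$$\sum_{j>J}\frac{\omega_j}{\sqrt{\ln(ej)}}\ge\frac\Lambda2 .$$

Draw the nodes independently. Nodes $j\le J$ get spikes. Each node $j>J$ gets a spike with probability $0.9$. With the remaining probability, it is drawn from a prior of Lemma 3 with $L=3\ln(ej)$, using $\nu_0$ for the ordinary law and $\nu_1$ for the superior law.

The two means of $v$ differ by some $\Gamma\ge c\Lambda\sqrt{d/T}$, where $c$ does not depend on $J$. Under either law, (2) gives

$$\operatorname{Var}v\le\frac{3d}T\sum_{j>J}\omega_j^2\ln(ej)\le\frac{3d\Lambda^2}T\sum_{j>J}\frac{\ln^2(ej)}{j^2}.$$

By Chebyshev's inequality, we can fix $J$ so that $|v-\mathbb Ev|\le\Gamma/4$ with probability at least $0.99$. Condition each law on this event. This gives (a).

For (b), work first without the conditioning and change one node at a time. The policy, together with everything other than that node's vector in this row, acts as a $T$-slot strategy. Lemma 3 bounds the total change by $\sum_{j>J}(ej)^{-3}<0.02$. The two conditionings add at most $0.02$.

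The conditioning does not involve the position of any spike, so (c) also holds.

*Step 4: the two alternatives.* Draw all $m$ rows independently from the ordinary law.

Suppose $\mathbb P\{T_i>T\}\ge0.9$ for every $i$. Fix $i$, $j$ and $s\le T$. By (c) and Step 2, with probability at least $0.9-0.11-0.51=0.28$, the $s$-th use of power $i$ occurs while node $j$ has a spike and misses it. Each such miss adds $c_0\omega_j\eta$ to the rate regret. Hence

$$\mathcal R_n\ge0.28\,c_0mT\eta\ge c\,c_0\sqrt{nmd\Lambda}.$$

Otherwise, some $i$ has $\mathbb P\{T_i\le T\}>0.1$. Redraw row $i$ from the superior law. The event $\{T_i\le T\}$ is decided using at most $T$ slots of observations from this row. By (b), it still has probability at least $0.05$. On this event at least $n/2$ slots use other powers, so (a) gives

$$\mathcal R_n\ge c\,c_0\,n\Lambda\sqrt{d/T}\ge c\,c_0\sqrt{nmd\Lambda}.$$

The worst-case regret is at least the average under any of these priors. Taking the larger of this bound and (17) proves the theorem. ∎
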